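# The Capacity of Regenerating Flow-Lines under Hard Deadlines and Worst-Case Reset Times

Claude

*Autonomous unpublished manuscript*

*Abstract*—A flow-line in an industrial sensor-actuator network sleeps while its actuator works. It must then deliver a sample within $D$ slots over a shared channel that is ON independently with probability $p$. Otherwise it breaks, and it regenerates after at most $R$ slots. We determine the load that a causal scheduler can sustain when an adversary chooses the reset times. The actuation times are arbitrary and unknown, but they do not react to the schedule and they lie between $T$ and a constant multiple of $T$, where $D^3\le T\le R$. As $D\to\infty$ with $(\ln R)/D\to\alpha$, the capacity is the positive part of
$$C(\alpha)=\frac{p\alpha}{e^\alpha-1}-(1-p)\alpha .$$
Below this load, a randomized policy that knows only $D$ and $R$ keeps all flow-lines working simultaneously for all but a vanishing fraction of the time. Above it, there is an instance on which every causal policy leaves a constant fraction of them broken. When $p<1$, policies that prefer regenerated samples, such as highest latency first, sustain no positive load.

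## I. INTRODUCTION

In an industrial cyber-physical system, control decisions are useful only while the sensor data behind them are fresh. The age of information [1] measures this freshness, and a hard deadline limits it. When a missed deadline stops a control loop, the first task of the scheduler is to keep the loops running.

### A. Background and Motivation

Sinha and Roy [2] model each loop as a *flow-line* that alternates between actuation and waiting for the channel. A missed deadline breaks the flow-line, which regenerates after an arbitrary reset time. Many flow-lines may therefore return together.

Their optimality argument for deadline-aware highest latency first (HLF-D) assumes that the number of newly active sensors does not depend on the policy. Their conflict avoidance mechanism also extends deadlines that cannot be met. We drop both conveniences. Each service then determines a future arrival, and each miss creates an arrival whose time the scheduler does not control. How many flow-lines can be kept working, and by which policy?

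A simple balance suggests a limit. A queue with Poisson input misses deadlines at a rate of about $e^{-\theta D}$, where $\theta$ depends on the load. If repaired flow-lines return together every $R$ slots, at most $D$ of them recover each time. The plant should therefore fail when $\theta D<\ln R$. We prove that this is asymptotically the only obstruction, even for periodic actuation and resets that react to the schedule.

### B. Related Literature

HLF-D was introduced in [3] for flow-lines that never regenerate. Reference [4] studies the risk of long inter-delivery times, and [5] studies hard peak-age constraints on an adversarial channel.

The exponent $\theta$ is classical for open queues and comes from the theory of effective bandwidth and effective capacity [6], [7]. Statistical bounds for regulated or periodic flows appear in [8], [9]. They assume independent flows, and feedback and regeneration destroy that independence.

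Floyd and Jacobson [10] showed that coupled periodic processes can synchronize, and proposed randomization as a remedy. Self-sustaining retry storms are studied as metastable failures in [11], [12]. We know of no earlier capacity theorem for regenerating flow-lines.

Our policy borrows virtual time stamps from [13], the restoration of a planned traffic pattern from [14], and random delays at several scales from [15]. One moment estimate follows Khas'minskii [16].

### C. Contribution

Under the assumptions of Sec. II, and in the limit $D\to\infty$, we prove the following.

- At every load $\rho<p$, one policy makes the fraction of time with any broken flow-line at most $Re^{-(\theta(\rho)-o(1))D}$, where $C(\theta(\rho))=\rho$ (Theorem-I).
- No causal policy sustains a load above $\max\{C(\alpha),0\}$ (Theorem-II). Thus $(\ln R)/\theta(\rho)$ is the critical deadline, including its leading constant.
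- For $p<1$, a policy that prefers regenerated samples can be trapped forever with at most $6D$ working flow-lines (Theorem-III).

### D. Organization

Sec. II gives the model and Sec. III defines capacity. Sec. IV presents the policy and proves its optimality. Sec. V compares it with the policies of [2], and Sec. VI concludes.

### E. Notation

For a set $I$ of slots, $|I|$ is its size and $ON(I)$ is its number of ON slots. We write $x^+=\max\{x,0\}$. Throughout, $D$ is sufficiently large. In the analysis of our policy, asymptotic estimates depend only on the fixed constants $p,\rho,\kappa$.

## II. SYSTEM MODEL

There are $M$ flow-lines and one channel. Each slot is ON independently with probability $p\in(0,1]$. At most one active sample is transmitted per slot, and it is served exactly when the slot is ON. A flow-line has three modes.

*Inactive.* If sample $k$ of flow-line $i$ is served in slot $s$, the next sample becomes active in slot $s+c_i(k)$. We call the integer $c_i(k)$ the setup time. It includes the processing slot.

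*Active.* An attempt that becomes active in slot $A$ can be served in slots $A,\dots,A+D-1$. Otherwise the flow-line breaks in slot $A+D$. Deadlines are never extended.

*Hibernation.* After a reset time between $1$ and $R$ slots, a *regenerated* attempt becomes active.

The initial attempts become active by slot $R$. For a fixed $\kappa\ge2$ we assume
$$T\le T_i\le c_i(k)\le\kappa T,\qquad D^3\le T\le R. \tag{1}$$
The *load* is $\sum_i1/T_i$.

The setup times are fixed in advance, or are random and independent of the channel and of the scheduler's random choices. The reset times are chosen by an adversary who knows all setup times and the entire past. A *causal* policy sees only the past and the currently active samples, so it learns a setup time only when that setup ends. It may randomize and idle.

## III. MATHEMATICAL FORMULATIONS

A flow-line is *down* from a break until its next service, and *up* otherwise. While it is up, the time since its last service is at most its setup time plus $D$. Define
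$$\delta=\limsup_{\tau\to\infty}\frac1\tau\,\mathbb E\,\#\{t<\tau:\text{some flow-line is down in slot }t\}.$$

Let $D\to\infty$ subject to (1), with $(\ln R)/D\to\alpha\in[0,\infty)$. A load $\rho>0$ is *sustainable* if some causal policies make the long-run expected fraction of down flow-lines tend to zero, uniformly over instances of load at most $\rho$. The *capacity* is the supremum of the sustainable loads, or zero if there are none.

The function $C$ in the abstract, with $C(0)=p$, is continuous and strictly decreasing, and its limit at infinity is nonpositive. For $0<\rho<p$, let $\theta(\rho)>0$ be the solution of $C(\theta)=\rho$. If $\vartheta>0$ and $C(\vartheta)>0$, direct substitution shows that there is a $\lambda>0$ with
$$1-p+pe^{-\lambda}=e^{-\vartheta},\qquad (e^\lambda-1)\,C(\vartheta)=\vartheta. \tag{2}$$

## IV. OPTIMALITY OF THE PACED REGENERATION ALGORITHM

### A. The Algorithm

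The policy combines three devices. It readmits broken flow-lines slowly, which limits the adversary's influence. It lets each flow-line drift randomly, which erases that influence. Finally, it withdraws any delay caused by congestion very slowly, so that the queue can spread samples apart but can hardly press them together.

TABLE-I: Parameters of the policy

| Parameter | Role |
|---|---|
| $u=\lceil\ln D\rceil$, $b=\lfloor D/u\rfloor$ | $b$ is the unit of timing slack |
| $W=D-4b$ | Longest wait in the queue |
| $G=\lceil Re^b\rceil$ | Spacing of admissions |
| $q=u^{15}$ | A delay decays by one slot every $q$ slots |
| $m=u^{12}$, $L=u^{28}D$ | Screening threshold and window |

A *ramp* is a triple $(z,i',h)$ with start $z$, index $i'$ and integer height $1\le h\le W$. Pairs $(y,i)$ are ordered lexicographically. For a set $\Omega$ of ramps, put
$$w_\Omega(y,i)=\max\Big(\{0\}\cup\{h-\lfloor (y-z)/q\rfloor:(z,i',h)\in\Omega,\ (z,i')\le(y,i)\}\Big),$$
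and $g_\Omega(y,i)=y+w_\Omega(y,i)$. If $(y',i')\le(y,i)$ and $d=y-y'$, then
$$g_\Omega(y,i)-g_\Omega(y',i')\ \ge\ d-\lceil d/q\rceil\ \ge\ \big((1-1/q)d-1\big)^+. \tag{3}$$
Without a subscript, $w$ and $g$ refer to all ramps created by the policy.

**Definition (Paced Regeneration).**

*(i) Admission.* Initially every flow-line is *outside*. When an attempt of an outside flow-line becomes active, the flow-line is admitted, unless another admission occurred fewer than $G$ slots earlier. In that case the attempt is ignored. Ties go to the lowest index. An admission starts a *run*, which lasts until one of its samples is *lost* under (iv) or (v). The flow-line is then outside again.

*(ii) Plan.* Number the samples of a run $k=0,1,\dots$, and let $c(k)$ be their setup times. A *block of scale* $j\ge0$ is a set of indices $\{a2^j,\dots,(a+1)2^j-1\}$. Each block $\beta$ has an independent *velocity* $v_\beta$, uniform on $[0,b/(2(j+1)^2)]$ and revealed when its first sample is served. Let $x_0$ be the admission slot, and define the *plan times*
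$$x_k=x_0+\sum_{l<k}(c(l)+2b)+\Big\lfloor\sum_{l<k}\sum_{\beta\ni l}v_\beta\Big\rfloor .$$

*(iii) Virtual times.* For a run of flow-line $i$, set
$$y_k=x_k+\ell_k,\qquad \ell_0=0,\qquad \ell_{k+1}=(\ell_k+w(y_k,i)-b)^+. \tag{4}$$
Let $k_0\le k$ be the last index with $\ell_{k_0}=0$. The *spell* of sample $k$ consists of samples $k_0,\dots,k-1$. For each sample with $w>0$, fix one ramp that attains $w$. The *record* of sample $k$ is the set of ramps so fixed for its spell.

*(iv) Screening.* At the start of slot $y$, examine the samples with virtual time $y$ in order of index. Form the union of the sample's record with the records of all samples queued so far with virtual times in $[y-L,y]$. If this union has more than $m$ ramps, the sample is lost. Otherwise it is *queued*.

*(v) Service.* Queued samples are handled in the order of $(y,i)$. The *gate* $r$ of a sample is $g_\Omega(y,i)$, where $\Omega$ contains the ramps created by earlier samples. The first unfinished sample is transmitted in every slot from its gate onward. A sample finishes when it is served. If it is still unserved at the end of slot $y+W$, it finishes there by *timing out* and is lost. If its finishing slot $s$ exceeds $r+b$, it creates the ramp $(y,i,s-y)$.

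### B. Sample-Path Properties

The velocities of the blocks containing one index sum to less than $b$. Hence
$$c(k)+2b\le x_{k+1}-x_k\le c(k)+3b\le2\kappa T.$$
Rule (v) and inequality (3) give three facts about queued samples.

- **(F1)** We have $r\le g(y,i)\le s\le g(y,i)+b$. If the sample creates a ramp, then $s=g(y,i)$.
- **(F2)** If $(y',i')$ is an earlier sample, then $r\ge g(y',i')+((1-1/q)(y-y')-1)^+$. In particular, gates are nondecreasing.
- **(F3)** In every slot of $[r,s]$, this sample or an earlier one is transmitted.

Let $N(J)$ be the number of queued samples with virtual times in $J$.

***Lemma-I:***

*(a) The policy is causal and transmits only active samples.*

*(b) Every sample has $\ell\le(m+1)D$ and a spell of at most $3u^{13}$ samples. The records of the queued samples in any virtual interval $[y-L,y]$ contain at most $m$ ramps in total.*

*(c) At most $3u$ ramps start in any $3D$ consecutive slots. A ramp starting at $y$ has a witness: an interval $I\subset[y,y+D]$ of $b$ slots, and an interval $J$ of $(1+o(1))b$ slots ending at $y$, with $N(J)\ge ON(I)$.*

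*(d) Suppose that a sample with virtual time $t$ times out and fewer than $m$ ramps start in $[t-L,t]$. Then there are fewer than $m$ pairs of intervals $J_a\subset[t-L,t]$ and $I_a\subset[t-L,t+D]$, with the $I_a$ disjoint, such that*
$$N\Big(\bigcup_aJ_a\Big)\ge ON\Big(\bigcup_aI_a\Big),\qquad \sum_a|I_a|\ge(1-1/q)\sum_a|J_a|+D-7b. \tag{5}$$

***Proof:*** (a) Sample $0$ becomes active at $y_0$. Sample $k+1$ becomes active at $A=s_k+c(k)$, when $y_{k+1}$ can be computed. Writing $w_k=w(y_k,i)$,
$$y_{k+1}-A=[x_{k+1}-x_k-c(k)]+[\ell_{k+1}-\ell_k-w_k]-[s_k-y_k-w_k].$$
The brackets lie in $[2b,3b]$, $[-b,0]$ and $[0,b]$. Thus $A\le y_{k+1}\le A+3b$, and $y_{k+1}+W<A+D$.

(b) The last assertion follows by applying (iv) to the last queued sample in the interval. Any record has at most one more ramp than the record of the preceding sample of the run, so it has at most $m+1$. A ramp is positive on at most $qD<T$ virtual slots, and consecutive virtual times of a run differ by more than $T$. Hence at most $m+1$ samples in a spell have $w>0$. Over a nonempty spell, $\ell=\sum(w-b)>0$. Both bounds follow, since $D/b\le2u$.

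(c) Successive ramps with starts $z\le z'$ have heights satisfying $h'>h+b-(z'-z)/q$. Heights lie in $[1,W]$, which gives the first claim.

For the second, take $I=[r,r+b-1]$, where $r$ is the gate of the creating sample. By (F3), each ON slot of $I$ serves an earlier sample $(y',i')$. By (F1), $g(y',i')\ge r-b$. Then (F2) gives $y-y'\le(b+1)/(1-1/q)$.

(d) The timed-out sample has $w\ge W-b$. Let $\sigma_1$ be the creator of a ramp attaining this value. Write $y_a,r_a,s_a$ for the virtual time, gate and finishing slot of $\sigma_a$. If $r_a>y_a$, let $\sigma_{a+1}$ be the creator of an earlier ramp attaining $r_a-y_a$.

Since $y_a\ge t-aqD$, this chain ends at some $f<m$, with $r_f=y_f$. We have $s_1-y_1\ge W-b$ and $s_{a+1}-y_{a+1}\ge r_a-y_a$. Therefore
$$\sum_a(s_a-r_a)\ge W-b. \tag{6}$$

For $a<f$, let batch $a$ consist of the queued samples after $\sigma_{a+1}$, up to and including $\sigma_a$. Let batch $f$ consist of those up to $\sigma_f$ with virtual time at least $t-L$. A sample of batch $a$ is transmitted in slot $s_a$. This follows from (F3), because $s_a>r_a\ge s_{a+1}$ for $a<f$, and $s_f-W\ge t-L$.

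Let $I_a=[\tau_a,s_a]$ be the longest interval ending at $s_a$ in which batch $a$ is transmitted continuously. Let $y'$ and $r'$ be the virtual time and gate of the sample transmitted at $\tau_a$, and put $J_a=[y',y_a]$. The $I_a$ are disjoint, and the first inequality of (5) holds.

If slot $\tau_a-1$ is idle, then $r'\ge\tau_a$ by (F3). Otherwise that slot carries a sample preceding the batch. By (F1) and (F2), we then have $\tau_a-1\le s_{a+1}\le r'$ for $a<f$, and $\tau_f-1\le r'+b$. In all cases, (F2) gives
$$|I_a|\ge s_a-r'-b\mathbf 1_{a=f}\ge(s_a-r_a)+(1-1/q)|J_a|-2-b\mathbf 1_{a=f}.$$
Sum over $a$, and use (6) and $2m\le b$. ∎

### C. Random Plans

Fix $0<\rho<p$, and assume that the load is at most $\rho$ and $R\le e^{\theta(\rho)D}$. Then $M,T,R\le e^{O(D)}$. Condition on all setup times. For the analysis, give each run all its velocities in advance, still hidden until revealed, and continue its plan after the run ends.

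The *total* $2^jv_\beta$ of a block is uniform on $[0,\Lambda_j]$, where $\Lambda_j=2^{j-1}b/(j+1)^2$. Given the other velocities, the plan times after the block are $\lfloor2^jv_\beta+\xi_k\rfloor$, with $\xi_{k+1}-\xi_k\ge T_i$. An interval of length $\Lambda_j$ contains at most $1+\Lambda_j/T_i$ of the $\xi_k$. Consequently, for any interval $J$ of slots,
$$\Pr(\text{a plan time after }\beta\text{ lies in }J)\le|J|\,(1/T_i+1/\Lambda_j). \tag{7}$$

Put $H=T^2D^3$, $n=u^{14}$ and $\Gamma=D^{3/2}$. Every fixed power of $u$ times $D$ is $o(\Gamma)$. Fix a slot $t\ge H$ and the window $\mathcal W=[t-nT,t]$. A run is *old* if it began before $t-H$ and is still in progress then. It is *young* if it begins in $[t-H,t]$.

Since $\Lambda_{j+1}\le2\Lambda_j$, we can choose three distinct scales with
$$\Lambda_{j_1}\in[DT,2DT],\qquad \Lambda:=\Lambda_{j_2}\in[D^2,2D^2],\qquad \nu:=2^{j_3}\in[u^5,2u^5].$$
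In each old run, take the first blocks of scales $j_1$ and $j_2$ that are unrevealed at $t-H$. Call them the *coarse* and *fine* blocks. Their lengths are $O(uTD^2)$, so both end before plan time $t-H/2$.

Let $x^\circ_k$ be the plan with the fine velocity replaced by zero. Let $k_*$ be the first index with $x^\circ_{k_*}\ge t-2nT$. By Lemma-I(b), every sample of the run with virtual time in $\mathcal W$ has its index, and its whole spell, in $[k_*,k_*+2n]$. We consider only these indices from now on.

The *free variables* of the run are its fine velocity and the velocities of the blocks of length $\nu$ that begin at or after $k_*$. Let $\mathcal G$ consist of the history before $t-H$, the indices $k_*$, and all other velocities of the old runs. The event $k_*=k$ does not involve the variables that it declares free. Thus, given $\mathcal G$, the free variables and the channel states from $t-H$ onward are independent and have their original laws.

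Let $\hat x_k$ be the plan with all free variables set to zero. A sample of an old run is a *candidate for slot* $z$ if
$$z-\Lambda-\Gamma\le\hat x_k\le z+\Gamma.$$
The candidates are determined by $\mathcal G$, and each run has at most one candidate for $z$. Only a candidate can have a time in $[x_k,x_k+2nD]$ that is within $L$ of $z$.

***Lemma-II:*** *With probability at least $1-e^{-uD}$, both of the following hold.*

*(A) Every interval of at most $L+1$ slots in $\mathcal W$ contains the virtual times of at most $9u^2$ samples of young runs.*

*(B) Every $z\in\mathcal W$ has at most $(1+1/u)\rho\Lambda$ candidates.*

***Proof:*** For (A), the relevant plan times lie in an interval $J$ of at most $\Gamma$ slots, and each run contributes at most one. At most one young run begins after $t-G$.

Consider a run that begins at $t-a$, with $G\le a\le H$. Its longest initial block of length at most $a/(4\kappa T)$ ends before $J$ and has $\Lambda_j\ge a/(TD^2)$. Condition on the history up to this admission and on all velocities of earlier runs. By (7), its plan meets $J$ with probability at most $\Gamma(1/T+TD^2/a)$. Admissions are at least $G$ apart and $T/G\le e^{-b}$. These conditional probabilities therefore always sum to at most
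$$\Gamma\Big(\frac H{GT}+\frac{TD^2}G(1+\ln H)\Big)\le e^{-b/2}.$$
Stopping after each successive run that meets $J$, the probability of $8u^2$ such runs is at most $e^{-4u^2b}\le e^{-2uD}$.

For (B), a candidate for $z$ has $x^\circ_k$ in a fixed interval of at most $\Lambda+4\Gamma$ slots. Given the history before $t-H$, these events are independent across old runs. By (7) for the coarse blocks, their expected number is at most $(\Lambda+4\Gamma)\rho(1+\kappa/D)$. The Chernoff bound gives failure probability at most $e^{-c\Lambda/u^2}$ for a constant $c>0$.

A union bound over $e^{O(D)}$ positions completes both parts. ∎

### D. Removing the Feedback

The true virtual times are dependent, because all runs help to create ramps. We remove this dependence by fixing the ramps and then taking a union bound over them.

For a set $\Omega$ of ramps, *replay* an old run by applying (4) with $w_\Omega$ in place of $w$, starting from $\ell_{k_*}=0$. The replayed times satisfy $y^\Omega_{k_*}=x_{k_*}$ and
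$$y^\Omega_{k+1}=\max\{x_{k+1},\ g_\Omega(y^\Omega_k,i)+x_{k+1}-x_k-b\}. \tag{8}$$
They lie in $[x_k,x_k+2nD]$. For fixed $\Omega$, the replays of different runs are independent given $\mathcal G$. In the next two lemmas we condition on a value of $\mathcal G$ for which (B) holds.

***Lemma-III:*** *Let all intervals below lie in $\mathcal W$ and have at most $L+1$ slots.*

*(a) For fixed $\Omega$, the expected number of replayed times in an interval $J$ is at most $(\rho+o(1))(|J|+\sqrt D)$.*

*(b) Fix $\Omega$ and $u^{10}$ intervals of at most $2b$ slots each. Let $X$ count the replayed times of one run in their union. Then $\mathbb E\binom Xj\le u^{6(j-1)}\mathbb EX$ for all $j\ge1$.*

*(c) For any collection of at most $u^{10}$ intervals, there is a fixed family of $e^{o(D)}$ ramp sets with the following property. In every outcome, some member of the family reproduces the virtual times of all queued samples of old runs in these intervals.*

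***Proof:*** We first show that a replay almost preserves separations. Suppose that two plans agree before an index $k'\ge k_*$ in the replay range. Suppose also that $|x'_k-x_k-\Delta_k|\le1$ for $k\ge k'$, where $\sqrt D\le\Delta_{k'}\le\Delta_{k'+1}\le\cdots$. Then the difference $d_k$ of their replayed times satisfies
$$d_k\ge(1-j/q)\Delta_k-3j-1\ge(1-o(1))\Delta_k,\qquad j=k-k'\le2n. \tag{9}$$
This holds at $k'$, where the two values of $\ell$ agree. If it holds at $k$, then $d_k>0$. By (3), the second entries of the maxima in (8) differ by at least
$$(1-1/q)d_k+\Delta_{k+1}-\Delta_k-3.$$
The first entries differ by at least $\Delta_{k+1}-1$. Each difference is at least the bound claimed at $k+1$, which proves (9).

(a) Fix the free variables other than the fine total. By (9), the values of this total that put a given sample in $J$ form a set of diameter at most $(1+o(1))(|J|+\sqrt D)$. Divide by $\Lambda$ and sum over the candidates, using (B).

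(b) Condition on the fine total and on the free blocks that begin before $k$. These determine the replay through index $k$. If $k''\ge k+2\nu$, a further free block lies in $[k,k''-1]$. Increasing its total by $\Delta\ge\nu\sqrt D$ meets the hypothesis of (9), with $\Delta_{k''}=\Delta$. Hence sample $k''$ falls in a given interval with conditional probability at most
$$3b/\Lambda_{j_3}=6(j_3+1)^2/\nu.$$
Only one index can reach each interval. The conditional expected number of visits after $k$ is therefore at most $2\nu+6u^{10}(j_3+1)^2/\nu\le u^6$. Apply this bound $j-1$ times to the increasing $j$-tuples of visits.

(c) Let $\Omega$ be the union of the records of the samples in question. By Lemma-I(b), $|\Omega|\le mu^{10}$. Since $g_\Omega\le g$ and both are nondecreasing, (8) gives $x_k\le y_k^\Omega\le y_k$ throughout the true run. Equality holds at the start of a spell. It then persists through the spell, because $\Omega$ contains the record. So this $\Omega$ reproduces the required times.

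It remains to count the possibilities. For a sample and a slot $z$, define its *trace* to be the set of slots within $\Gamma$ of
$$z-(\text{the sum of the last }j\text{ setup times preceding the sample}),\qquad 1\le j\le3u^{13}.$$
A trace has at most $D^2$ slots. If the sample's virtual time is within $L$ of $z$, its trace contains the start of every ramp in its record. Indeed, by Lemma-I(b), the error is at most $L+9u^{13}b+(m+1)D+qD<\Gamma$.

There are $O(u^{10}\Lambda)$ relevant candidates. The start and height of each ramp thus have $D^{O(1)}$ possible values. Its index matters only through comparison with the indices of these candidates, which leaves $D^{O(1)}$ possibilities. The family has size $D^{O(mu^{10})}=e^{o(D)}$. ∎

***Lemma-IV:*** *Let $\mathcal S\subset[t-nT/2,t]$ be a fixed set of at most $D^5$ slots. The probability that (A) holds and at least $m$ ramps start in $\mathcal S$ is at most $e^{-cu^3D}$, for a constant $c>0$.*

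***Proof:*** By Lemma-I(c), we can select $2u^{10}$ of these ramps with starts at least $3D$ apart. Their witness intervals $I_a$ are disjoint, and so are their $J_a$. There are $e^{o(D)}$ choices of witnesses. Fix $\rho_1\in(\rho,p)$. One of two cases occurs.

*Case 1: $ON(I_a)\le\rho_1b$ for $u^{10}$ witnesses.* For fixed intervals, the Chernoff bound gives probability at most $e^{-c'u^{10}b}$ for a constant $c'>0$.

*Case 2: $N(J_a)>\rho_1b$ for $u^{10}$ witnesses.* Let $X_i$ count the replayed times of old run $i$ in these intervals. By (A) and Lemma-III(c), one of $e^{o(D)}$ ramp sets gives
$$\sum_iX_i\ge u^{10}(\rho_1b-9u^2).$$
For a fixed ramp set, the $X_i$ are independent, and $\sum_i\mathbb EX_i\le(\rho+o(1))u^{10}b$ by Lemma-III(a). Choose $\varepsilon\in(0,1)$ with $\rho/(1-\varepsilon)<\rho_1$, and put $\eta=\varepsilon u^{-6}$. Lemma-III(b) gives
$$\mathbb E(1+\eta)^{X_i}\le1+\frac{\eta\,\mathbb EX_i}{1-\varepsilon}.$$
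By Markov's inequality, the probability is at most
$$\exp\Big\{-\eta u^{10}b\Big(\rho_1-\frac\rho{1-\varepsilon}-o(1)\Big)\Big\}.$$
Since $\eta u^{10}b\ge\varepsilon u^3D/2$, the union bounds preserve the claim. ∎

### E. Achievability

***Theorem-I:*** *Fix $0<\rho<p\le1$ and $\kappa\ge2$. On every instance of Sec. II with load at most $\rho$, Paced Regeneration satisfies*
$$\delta\le R\,e^{-(\theta(\rho)-o(1))D},$$
*where the $o(1)$ term is uniform over instances as $D\to\infty$.*

***Proof:*** The bound is trivial if $R>e^{\theta(\rho)D}$, so the preceding lemmas may be used. Fix $t\ge H$ and condition on $\mathcal G$ satisfying (B). We bound the probability that (A) holds and a sample with virtual time $t$ is lost.

*Case 1: The sample fails screening.* More than $m$ ramps then start in the traces, taken at $t$, of the candidates for $t$ and of at most $9u^2$ young samples. The union of these traces lies in $[t-nT/2,t]$ and has at most $D^5$ slots.

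A young sample is specified by its flow-line and sample number. Given $\mathcal G$, these have at most $M(H+1)=e^{O(D)}$ possible values. By Lemma-IV, this case has probability at most $e^{O(u^2D)-cu^3D}\le e^{-uD}$.

*Case 2: The sample times out.* By Lemma-IV, outside an event of probability at most $e^{-uD}$, fewer than $m$ ramps start in $[t-L,t]$. Lemma-I(d) then supplies intervals satisfying (5). Apply Lemma-III(c) to $[t-L,t]$. There are $e^{o(D)}$ choices for the intervals and the ramp set. Fix one choice.

Put $S=\sum_a|J_a|$, and let $X$ count the replayed times in $\bigcup_aJ_a$. By (A) and (5), the event requires
$$X+9u^2\ge ON\Big(\bigcup_aI_a\Big).$$
Here $X$ is a sum of independent indicators, is independent of the channel, and has mean at most $(\rho+o(1))(S+m\sqrt D)$.

Fix $0<\vartheta<\theta(\rho)$ and take $\lambda$ from (2). By Markov's inequality and (5), the probability is at most
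$$\exp\Big\{9u^2\lambda+(e^\lambda-1)(\rho+o(1))(S+m\sqrt D)-\vartheta\big((1-1/q)S+D-7b\big)\Big\}.$$
Since $\rho<C(\vartheta)$, (2) gives $(e^\lambda-1)\rho<\vartheta$. The coefficient of $S$ is therefore negative, and the bound is $e^{-\vartheta D+o(D)}$. The union bound preserves this estimate, and $\vartheta$ can be taken arbitrarily close to $\theta(\rho)$.

Under (A) and (B), only $O(D^2)$ samples have virtual time $t$. Otherwise at most $M=e^{O(D)}$ do. By Lemma-II, the expected number of losses with virtual time $t$ is thus at most $e^{-(\theta(\rho)-o(1))D}$.

Finally, a down flow-line either is outside or was admitted within the last $D$ slots. If some flow-line is outside, an admission occurs within the next $G+R+D+1$ slots. Each admission therefore accounts for at most $3G$ slots with a down flow-line. The number of admissions is at most $M$ plus the number of losses. Since $G=Re^{o(D)}$, the theorem follows. ∎

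### F. Converse

We use the following case of the Gärtner–Ellis theorem [17, Thm. 2.3.6]. Suppose that $D^{-1}\ln\mathbb Ee^{\lambda Z_D}\to\Phi(\lambda)$ for every real $\lambda$, where $\Phi$ is finite, differentiable and strictly convex. If $\Phi'(\lambda_*)=0$, then $\Pr(Z_D>0)\ge e^{(\Phi(\lambda_*)-o(1))D}$.

***Theorem-II:*** *Let $D\to\infty$ with $D^3\le T\le R$ and $(\ln R)/D\to\alpha$. Let the setup times be independent and uniform on $\{T,\dots,T+D^2-1\}$. Let every broken flow-line regenerate at the next multiple of $R$. For any $M$ and any causal policy, the long-run expected number of flow-lines that are up is at most $(C(\alpha)^++o(1))T$.*

***Proof:*** Each service keeps a flow-line up for at most $T+D^2+D=(1+o(1))T$ slots. It suffices to bound the service rate by $C(\alpha)^++o(1)$. For $\alpha=0$, the channel gives the bound $p$. For $\alpha>0$, fix $\rho'\in(C(\alpha)^+,p)$. Then $\vartheta=\theta(\rho')<\alpha$.

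Take $\lambda_*$ from (2), and define
$$\psi(\lambda)=\ln(1-p+pe^{-\lambda}),\qquad \varphi(\lambda)=\rho'(e^\lambda-1)+\psi(\lambda).$$
The strictly convex function $\varphi$ vanishes at $0$ and at $\lambda_*$. Hence $K=-\psi'(\lambda_*)/\varphi'(\lambda_*)$ is positive.

Partition time into intervals $B$ of $\lceil KD\rceil$ slots. Condition on the history $\lfloor T/2\rfloor$ slots before $B$. All services that can produce a first attempt in $B$ have occurred by then, and none of their setups has ended. The number $Y_B$ of first attempts activated in $B$ is therefore a sum of independent indicators, each of mean $O(1/D)$. Their total mean $\mu_B$ is at most $|B|$, because there is at most one service per slot.

Call $B$ *heavy* if $\mu_B\ge\rho'|B|$. Let $B'$ be $B$ followed by $D$ more slots. If $Y_B>ON(B')$, some first attempt activated in $B$ fails. For a heavy interval, thin the indicators so that their total mean is $\rho'|B|$. The Gärtner–Ellis theorem then applies to the thinned count minus $ON(B')$, with $\Phi=K\varphi+\psi$. Here $\Phi'(\lambda_*)=0$ and $\Phi(\lambda_*)=-\vartheta$. Uniformly over histories, a heavy interval thus produces a failed first attempt with probability at least $e^{-(\vartheta+o(1))D}$.

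Between two failed first attempts, a flow-line must be served on a regenerated attempt. All regenerated attempts start at multiples of $R$, so at most $D$ of them are served per $R$ slots. The long-run expected fraction of heavy intervals is consequently at most
$$|B|\,\frac DR\,e^{(\vartheta+o(1))D}=o(1).$$
The long-run service rate equals the average of $\mathbb E\mu_B/|B|$, so it is at most $\rho'+o(1)$. Let $\rho'$ decrease to $C(\alpha)^+$. ∎

***Corollary:*** *In the model of Sec. II and the limit of Sec. III, the capacity is $C(\alpha)^+$.*

***Proof:*** If $0<\rho<C(\alpha)$, then $\theta(\rho)>\alpha$, and Theorem-I gives $\delta\to0$. If $\rho>C(\alpha)^+$, take $M=\lfloor\rho T\rfloor$ in Theorem-II. The long-run expected fraction of down flow-lines is then at least $1-C(\alpha)^+/\rho-o(1)$. ∎

## V. RESULTS AND DISCUSSION

Table-II evaluates the formula for a reliable channel and for the value $p=0.8$ used in [2]. For $p<1$, the capacity vanishes when $\alpha\ge\ln(1/(1-p))$.

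TABLE-II: Limiting capacity

| $D/\ln R$ | 1 | 2 | 4 | 10 |
|---|---|---|---|---|
| $p=1$ | 0.582 | 0.771 | 0.880 | 0.951 |
| $p=0.8$ | 0.266 | 0.517 | 0.654 | 0.741 |

Paced Regeneration makes broken flow-lines wait. In [2], latency is counted from a sample's first attempt, so broken flow-lines are preferred. Call a policy *latency-favouring* if it never transmits a first attempt while a regenerated attempt activated in the same slot is waiting. Highest latency first has this property. So do HLF-D, earliest deadline first and least laxity first, when ties go to the higher latency.

***Theorem-III:*** *Let $p<1$, $M\ge3D^2$ and $D^3\le T\le R$. There is an instance of Sec. II, with constant setup times and load at most $M/T$, on which every latency-favouring policy almost surely has at most $6D$ flow-lines up at all sufficiently late times. Such policies therefore sustain no positive load.*

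***Proof:*** Divide the flow-lines into groups $j=0,\dots,D-1$, each with at least $3D$ members. Group $j$ has setup time $2T-j$ and regenerates at the next slot congruent to $j$ modulo $T$. Divide time into rounds of $T$ slots.

Almost surely, $5T$ consecutive OFF slots occur after slot $R$. They contain a round in which every flow-line makes a regenerated attempt at its group's offset. We show by induction that no first attempt is served from that round onward.

A regenerated attempt of group $j$ can be served only at offsets $j,\dots,j+D-1$. The resulting first attempt becomes active two rounds later, at an offset $a\in[0,D-1]$. If it fails, the flow-line regenerates in the following round. Each service thus removes a flow-line from two rounds of regenerated attempts.

At most $D$ members of a group are served per round. Hence at least $3D-2D=D$ members of group $a$ regenerate in the same slot as this first attempt. One of them is still waiting in each of its $D$ slots, so the first attempt fails. This completes the induction.

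There are therefore at most $2D$ services per round. A flow-line that is up was served in the current round or in one of the two preceding rounds, which gives the bound $6D$. ∎

These results have three limits. First, the capacity theorem is asymptotic, and the parameters in Table-I are chosen for the proof rather than for a small plant. Second, the capacity is a worst case over reset times, and a favourable repair process may allow more. Third, our objective is to keep flow-lines working under hard deadlines, so Theorem-III says nothing about HLF-D with extended deadlines or about the utility function of [2].

## VI. CONCLUSION

For closed-loop flow-lines with a common hard deadline, setup times satisfying (1) and adversarial resets, the limiting capacity depends only on the channel reliability and on $(\ln R)/D$. A randomized policy attains it without knowing the setup times, the load or the channel reliability. On an unreliable channel, giving priority to regenerated samples reduces the sustainable load to zero. The capacity region for unequal deadlines, and the corresponding question for independent reset times, are not settled here.

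## REFERENCES

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *Proc. IEEE INFOCOM*, 2012.

[2] D. Sinha and R. Roy, "Optimal scheduling for maximizing information freshness & system performance in industrial cyber-physical systems," arXiv:2001.04218, 2020.

[3] D. Sinha and R. Roy, "Deadline-aware scheduling for maximizing information freshness in industrial cyber-physical system," arXiv:1912.11310, 2019.

[4] X. Guo, R. Singh, P. R. Kumar, and Z. Niu, "A risk-sensitive approach for packet inter-delivery time optimization in networked cyber-physical systems," *IEEE/ACM Trans. Netw.*, vol. 26, no. 4, 2018.

[5] W. Zhang and W. Mo, "Real-time hard peak age-of-information safety with no-regret learning," arXiv:2607.27626, 2026.

[6] G. Kesidis, J. Walrand, and C.-S. Chang, "Effective bandwidths for multiclass Markov fluids and other ATM sources," *IEEE/ACM Trans. Netw.*, vol. 1, no. 4, 1993.

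[7] D. Wu and R. Negi, "Effective capacity: A wireless link model for support of quality of service," *IEEE Trans. Wireless Commun.*, vol. 2, no. 4, 2003.

[8] Y. Ying, F. Guillemin, R. Mazumdar, and C. Rosenberg, "Buffer overflow asymptotics for multiplexed regulated traffic," *Performance Evaluation*, vol. 65, pp. 555–572, 2008.

[9] S. M. Tabatabaee, A. Bouillard, and J.-Y. Le Boudec, "Quasi-deterministic burstiness bound for aggregate of independent, periodic flows," *Proc. QEST*, 2023.

[10] S. Floyd and V. Jacobson, "The synchronization of periodic routing messages," *IEEE/ACM Trans. Netw.*, vol. 2, no. 2, 1994.

[11] N. Bronson, A. Aghayev, A. Charapko, and T. Zhu, "Metastable failures in distributed systems," *Proc. HotOS*, 2021.

[12] A. Farahbakhsh, Q. Lu, L. Alvisi, A. Haeberlen, and R. van Renesse, "Characterizing metastable faults and failures," arXiv:2606.00942, 2026.

[13] L. Zhang, "Virtual clock: A new traffic control algorithm for packet switching networks," *Proc. ACM SIGCOMM*, 1990.

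[14] D. C. Verma, H. Zhang, and D. Ferrari, "Delay jitter control for real-time communication in a packet switching network," *Proc. IEEE TriComm*, 1991.

[15] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, no. 2, 1994.

[16] R. Z. Khas'minskii, "On positive solutions of the equation $\mathfrak Au+Vu=0$," *Theory Probab. Appl.*, vol. 4, no. 3, 1959.

[17] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
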